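\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{indentfirst,amsmath,amsthm,amssymb,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\xt}{\widetilde{x}}
\setlist[enumerate]{label=\textup{(\roman*)}}

\title{The square is the critical power of L1 over L2 for noisy sparse recovery from Gaussian measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the regularizer $\lambda(\|x\|_1/\|x\|_2)^p$ for recovering a unit vector in $\R^n$ of effective sparsity at most $k$ from $m$ noisy Gaussian measurements. All results are asymptotic, with $k\to\infty$, $n/m\to\infty$ and a fixed noise level $\sigma$. For Gaussian noise, the least squares loss and every $p\ge1$, we prove that the global minimizers undergo a sharp transition at
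\[
m=2\,(1+\sigma^2)^{\max\{1,\,2/p\}}\,k\log(n/k).
\]
Above it, a suitable $\lambda$ makes them positively correlated with the signal, and consistent if the signal has $k$ nonzero entries of equal magnitude. Below it, they are asymptotically orthogonal to such a signal for every $\lambda$. No increasing function of the ratio has a lower threshold than the square. The proximal algorithm of Zhang, Chen, Li and Zhou, started from a one-sparse point, attains positive correlation down to the threshold of the square. These results also hold for the trimmed loss with $o(m)$ arbitrary outliers. For $1\le p\le2$ the exponent $2/p$ appears twice more. For least squares with a deterministic $\lambda$, about $k^{2/p}\log(n/m)$ measurements are needed to keep a consistent local minimizer while excluding all bounded spurious ones with at least two nonzero entries. Under Cauchy noise of large scale $\sigma$, global minimizers need order $\sigma^{4/p}k\log(n/k)$ measurements to reach error $1/2$, whatever separable loss is used, and the Lorentzian loss attains this order.
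\end{abstract}

\section{Introduction}
In compressive sensing (CS), a sparse vector $\xt\in\R^n$ is to be estimated from
\[
b=A\xt+z,
\]
where $A\in\R^{m\times n}$ has far fewer rows than columns and $z$ is noise. The usual approach minimizes a loss plus a sparsity regularizer, such as the $\ell_1$ norm \cite{CDS}. Among nonconvex regularizers, the scale invariant ratio
\[
\omega(x):=\|x\|_1/\|x\|_2
\]
has been studied extensively \cite{YEX,RWDL,ZYP,Tao}. Its square is the effective sparsity of \cite{Lopes}. The square has been used for network pruning \cite{YWL} and in the constrained model \cite{JPST}
\begin{equation}\label{con}
\min\{\omega(x)^2:\ x\neq0,\ \|Ax-b\|_2\le D\}.
\end{equation}
Zhang, Chen, Li and Zhou \cite{ZCLZ} pointed out that squaring has no effect in \eqref{con}. They proposed the square as a penalty instead, and designed a convergent proximal algorithm for it.

This leaves open whether the squared penalty recovers anything that the unsquared one does not. There is reason for doubt, since a critical point of either model is a critical point of the other after a change of the regularization parameter. To settle the question, we consider the family
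\begin{equation}\label{model}
\min_{x\neq0}\ \bigl\{F(x):=\lambda\,\omega(x)^p+q(Ax-b)\bigr\},\qquad \lambda>0,\quad p\ge1,
\end{equation}
with the three losses treated in \cite{ZCLZ}.
\begin{itemize}
\item Gaussian noise: $q(y)=\frac12\|y\|_2^2$.
\item Gaussian noise with outliers: $q(y)=\frac12\dist^2(y,S_r)$, where $S_r$ is the set of $r$-sparse vectors in $\R^m$ \cite{LPT}. The choice $r=0$ gives the previous loss.
\item Cauchy noise: the Lorentzian loss \cite{CBA}, which we compare with all other separable losses.
\end{itemize}

The recovery theory known to us for ratio models consists of sufficient conditions, mostly for constrained formulations \cite{YEX,RWDL,XNTW,ZY,YH}. Increasing transforms of a ratio are considered in \cite{ZHW}, again under a constraint. The global minimizers of a constrained model do not depend on $p$, so these results cannot compare different powers. We show that in \eqref{model} the power changes the order of the sample complexity, and that $p=2$ is where this stops.

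We take $A$ Gaussian, $\|\xt\|_2=1$ and $\omega(\xt)^2\le k$. We let $k$ and $n/m$ tend to infinity at a fixed noise level $\sigma$, and we measure the sample size by
\begin{equation}\label{M}
M:=\frac{m}{2\log(n/m)}.
\end{equation}
A signal is called \emph{flat} if it has $k$ nonzero entries of equal magnitude. Our contributions are the following.

First, for Gaussian noise with $o(m)$ outliers, we locate the exact threshold of the global minimizers at $M=(1+\sigma^2)^{\max\{1,2/p\}}k$ (Theorem \ref{thm:global}). Above it, suitably tuned minimizers correlate with any signal of the class and recover flat signals with vanishing error. Below it, they are asymptotically orthogonal to a flat signal, even if $\lambda$ is chosen by an oracle. Thus the unsquared penalty needs exactly $1+\sigma^2$ times as many measurements as the squared one. Neither \eqref{con} nor any increasing function of $\omega$ improves on the square.

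Next, we show that the power also governs the local minimizers, at every fixed $\sigma>0$. For least squares and $1\le p\le2$, we ask for a deterministic $\lambda$ that keeps a consistent local minimizer and excludes all bounded spurious ones with at least two nonzero entries. In the regime $M\gg k$, $m\ge k\log n$, such a $\lambda$ exists if $M\gg k^{2/p}$ and does not exist if $M\ll k^{2/p}$ (Corollary \ref{cor:benign}). Squaring therefore saves a factor of $k$.

Moreover, we prove that the algorithm of \cite{ZCLZ}, started from a single column, converges to a point positively correlated with the signal whenever $M/k$ tends to a limit above $1+\sigma^2$ (Theorem \ref{thm:alg}). This needs a suitable $\lambda$, which can be computed without knowing $k$ or $\sigma$. No boundedness assumption on the iterates is required.

Finally, for Cauchy noise of large scale $\sigma$ and $1\le p\le2$, we prove that global minimizers need $M\gtrsim\sigma^{4/p}k$ to reach error $1/2$ on flat signals, for \emph{every} separable loss. The Lorentzian loss attains this order (Theorem \ref{thm:cauchy}). Here we determine the order but not the constant.

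Section \ref{sec:pre} fixes notation and proves two estimates for Gaussian matrices. Sections \ref{sec:global} and \ref{sec:local} treat global and local minimizers under Gaussian noise. Section \ref{sec:alg} analyzes the proximal algorithm, and Section \ref{sec:cauchy} deals with Cauchy noise.

\section{Notation and preliminaries}\label{sec:pre}
We write $\|\cdot\|$ for the Euclidean norm, $A_j$ for the columns of $A$, $e_j$ for the coordinate vectors, and $t_+:=\max\{t,0\}$. The vector $x_J$ agrees with $x$ on the index set $J$ and vanishes elsewhere. The signal class is
\[
\mathcal K_k:=\{x\in\R^n:\ \|x\|=1,\ \|x\|_1^2\le k\},
\]
which contains all $k$-sparse unit vectors. The correlation of $x\ne0$ with the signal is $c(x):=\langle x,\xt\rangle/\|x\|$. The following assumption is in force throughout.

\begin{assumption}\label{ass}
We consider a sequence of problems with $k\to\infty$, $n/m\to\infty$ and $M/k\to\beta\in(0,\infty]$. The entries of $A$ are i.i.d.\ $N(0,1/m)$, the signal $\xt\in\mathcal K_k$ is deterministic, and $z$ is independent of $A$. The power $p$ and the noise level $\sigma>0$ are fixed.
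\end{assumption}

In particular $M\to\infty$ and $k=o(m)$. If $\beta<\infty$, then $\log(n/m)\sim\log(n/k)$, so that $m\sim2\beta k\log(n/k)$.

The abbreviation w.h.p.\ means with probability tending to one, and every $o(1)$ is bounded by a deterministic null sequence. Our proofs first fix events of probability tending to one and then argue deterministically. To prove a bound uniformly up to $o(1)$ on these events, it suffices to take an arbitrary sequence of outcomes in them and of points $x$, and to check the bound along subsequences on which the relevant scalars converge. We indicate this step by the words \emph{in the limit}, and we denote each limit by the same letter as the scalar.

We use Gordon's inequality \cite{Gor85,Gor88} in the following form. Let the matrix $G$ and the vectors $\xi,\xi'$ have independent standard normal entries. Let $h_i$ and $w_j$ be unit vectors and $\psi_{ij}$ real numbers, all depending continuously on indices that range over compact sets. Then
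\begin{equation}\label{gordon}
\E\min_i\max_j\{\langle w_j,Gh_i\rangle+\psi_{ij}\}\ \ge\ \E\min_i\max_j\{\langle \xi',w_j\rangle+\langle\xi,h_i\rangle+\psi_{ij}\}.
\end{equation}
We also use Gaussian concentration \cite{BLM}: an $L$-Lipschitz function of $G$ falls below its mean by more than $t$ with probability at most $e^{-t^2/(2L^2)}$.

For $f=\|\cdot\|$, the next lemma is a version with sharp constants of the restricted eigenvalue bound of \cite{RWY}. Gordon's inequality was used to control the whole empirical law of $Ah$ in \cite{MZ}.

\begin{lemma}\label{lem:lip}
Let $J$ be a deterministic index set with $|J|=o(m)$, let $f:\R^m\to\R$ be deterministic and $1$-Lipschitz, and let $g\sim N(0,I_m/m)$. Then w.h.p.
\[
|f(Ah)-\E f(g)|\le \|h_{J^c}\|_1/\sqrt M+o(1)\qquad\text{for all unit vectors }h.
\]
The bounds on the error term and on the failure probability do not depend on $f$. The same holds if an independent copy of $g$ is appended to $A$ as a column whose index belongs to $J$.
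\end{lemma}

\begin{proof}
Put $t:=\sqrt{m/M}=\sqrt{2\log(n/m)}$. Since $f$ is $1$-Lipschitz,
\[
f(Ah)=\min_{v\in\R^m}\max_{\|w\|=1}\{\langle w,Ah\rangle-\langle w,v\rangle+f(v)\}.
\]
We apply \eqref{gordon} with $i=(h,v)$, where $v$ ranges over a ball whose radius then tends to infinity. Using $f(v)+\|g-v\|\ge f(g)$, we get
\[
\E\min_{\|h\|=1}\Bigl\{f(Ah)+\frac{\|h_{J^c}\|_1}{\sqrt M}\Bigr\}\ge \E f(g)-\frac1{\sqrt m}\,\E\max_{\|h\|=1}\{\langle\xi,h\rangle-t\|h_{J^c}\|_1\}.
\]
The last maximum is at most $(\|\xi_J\|^2+\sum_{j\notin J}(|\xi_j|-t)_+^2)^{1/2}$. Also
\[
\E(|\xi_j|-t)_+^2\le2t^{-3}e^{-t^2/2}=2t^{-3}m/n.
\]
Hence the subtracted term is at most $(|J|/m+2t^{-3})^{1/2}=o(1)$. The minimum on the left is an $m^{-1/2}$-Lipschitz function of $\sqrt mA$. It therefore exceeds its mean minus $m^{-1/4}$ with probability at least $1-e^{-\sqrt m/2}$. Repeating the argument for $-f$ gives the other inequality. An appended column indexed in $J$ changes nothing in this computation.
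\end{proof}

The second lemma is the $\ell_1$ quotient property \cite{Glu,Woj} with its sharp constant. The argument follows Gordon's proof of Dvoretzky's theorem \cite{Gor85}.

\begin{lemma}\label{lem:quot}
W.h.p., every $y\in\R^m$ can be written as $y=Aw$ with
\[
\|w\|_1\le(1+o(1))\sqrt M\,\|y\|,\qquad \|w\|\le o(1)\|y\|,\qquad \|w\|_\infty\le o(M^{-1/2})\|y\|.
\]
\end{lemma}

\begin{proof}
Let $W$ consist of the vectors with exactly $m$ nonzero entries, each equal to $\pm m^{-1/2}$, and let $t$ be as above. For fixed $\epsilon\in(0,1)$, the number of $j\le n$ with $|\xi_j|\ge(1-\epsilon)t$ is binomial with mean $n(m/n)^{(1-\epsilon)^2+o(1)}\gg m$. Thus $\E\max_{w\in W}\langle\xi,w\rangle\ge(1-o(1))\sqrt m\,t$. By \eqref{gordon} for $A^T$ and concentration, w.h.p.
\[
\min_{\|y\|=1}\max_{w\in W}\langle y,Aw\rangle\ge(1-o(1))t-2=(1-o(1))t.
\]
So $A(\operatorname{conv}W)$ contains the centered ball of that radius. On $\operatorname{conv}W$ the $\ell_1$, $\ell_2$ and $\ell_\infty$ norms are at most $\sqrt m$, $1$ and $m^{-1/2}$. Rescaling finishes the proof.
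\end{proof}

\section{Global minimizers of model \eqref{model}}\label{sec:global}
In Sections \ref{sec:global}--\ref{sec:alg} the data and the loss are
\begin{equation}\label{gauss}
b=b_0+z^{\rm out},\quad b_0=A\xt+z,\quad z\sim N(0,\sigma^2I_m/m),\quad q(y)=\tfrac12\dist^2(y,S_r).
\end{equation}
Here $r=o(m)$, and $z^{\rm out}\in S_r$ may depend arbitrarily on $A$ and $z$. The signal-to-noise ratio is $\sigma^{-2}$. We set
\[
B:=\sqrt{1+\sigma^2},\qquad J:=\{j:|\xt_j|\ge(km)^{-1/4}\}.
\]
From $\|\xt\|_1\le\sqrt k$ we get $|J|\le k^{3/4}m^{1/4}=o(m)$ and $\|\xt_{J^c}\|^2\le(k/m)^{1/4}=o(1)$. To a point $x$ we attach $c=c(x)$ and
\[
R=\|x\|,\quad d=d(x):=\dist(Ax-b,S_r),\quad \rho=\frac{\omega(x)}{\sqrt k},\quad \nu=\frac{\omega(x)}{\sqrt M},\quad \gamma=\frac{\|x_{J^c}\|_1}{\sqrt M\,\|x\|}.
\]
Always $\gamma\le\nu$. If $\xt$ is flat, then $J$ is its support and $\|x_J\|_1\ge\sqrt k\,|\langle x,\xt\rangle|$. In that case, for $\beta<\infty$, we have in the limit
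\begin{equation}\label{flat}
\gamma+|c|/\sqrt\beta\le\nu=\rho/\sqrt\beta.
\end{equation}

The closed form of the threshold comes from an elementary inequality.

\begin{lemma}\label{lem:trig}
If $1\le a\le2$ and $0\le\theta\le\alpha\le\pi/2$, then $\sin^a\alpha-\sin^a\theta\le\sin(\alpha-\theta)$.
\end{lemma}

\begin{proof}
By continuity we may assume $a>1$. The inequality is clear for $\theta=0$ and for $\theta=\alpha$. For $\alpha=\pi/2$ it follows from $\cos\theta+\sin^a\theta\ge\cos^2\theta+\sin^2\theta$. It remains to check it at the interior stationary points of the difference of the two sides. At such a point,
\begin{equation}\label{stat}
\cos(\alpha-\theta)=a\sin^{a-1}\alpha\cos\alpha=a\sin^{a-1}\theta\cos\theta,
\end{equation}
and therefore
\[
\sin^a\alpha-\sin^a\theta=\frac{\cos(\alpha-\theta)}{a}(\tan\alpha-\tan\theta)=\frac{1+\tan\alpha\tan\theta}{a}\,\sin(\alpha-\theta).
\]
We must show $\tan\alpha\tan\theta\le a-1$. Let $\phi(v):=(a-1)v-a\log(1+e^v)$, $v_\alpha:=\log\tan^2\alpha$ and $v_\theta:=\log\tan^2\theta$. The second equality in \eqref{stat} says that $\phi(v_\alpha)=\phi(v_\theta)$. The function $\phi$ is strictly concave with maximizer $v_*=\log(a-1)\le0$, so $v_\theta<v_*<v_\alpha$.

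We have $\phi''(v)=-a/(4\cosh^2(v/2))$, and $|v_*+s|\le|v_*-s|$ for $s\ge0$. Hence $\phi''(v_*+s)\le\phi''(v_*-s)$. Integrating twice gives $\phi(v_*+s)\le\phi(v_*-s)$. With $s=v_*-v_\theta$ this yields $v_\alpha\le2v_*-v_\theta$, which is the required bound.
\end{proof}

The next lemma limits how well a point can fit the data, given its correlation with the signal and its $\ell_1$ mass outside $J$.

\begin{lemma}\label{lem:lower}
W.h.p.\ the following statements hold.
\begin{enumerate}
\item $d(0)=B+o(1)$, $d(\xt)\le\sigma+o(1)$, and for all $x\neq0$,
\begin{equation}\label{lower}
d\ \ge\ \sqrt{R^2-2Rc+B^2}-R\gamma-o(1)(1+R).
\end{equation}
\item For any sequence of points, the quantity $u:=\sqrt{(B^2-d^2)_+}$ satisfies in the limit
\begin{equation}\label{key}
u^a\le c_+^a+B^a\gamma\qquad\text{for all }a\in[1,2].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We have $\dist(Ax-b_0,S_{2r})\le d(x)\le\|Ax-b_0\|$. The second inequality gives the upper bounds on $d(0)$ and $d(\xt)$.

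The function $f=\dist(\cdot,S_{2r})$ is $1$-Lipschitz and positively homogeneous. Any $2r$ entries of $g$ have squared norm at most $\sqrt{2r}\|g\|_4^2$, whose mean is at most $\sqrt{6r/m}=o(1)$. Thus $\E f(g)=1-o(1)$. Apply Lemma \ref{lem:lip} to the matrix $[A,\,z/\sigma]$ and the vector $(x-\xt_J,-\sigma)$. W.h.p.\ $\|A\xt_{J^c}\|=o(1)$, and $\|x-\xt\|^2+\sigma^2=R^2-2Rc+B^2$. This gives \eqref{lower}, and for $x=0$ the lower bound on $d(0)$.

(ii) There is nothing to prove if $\gamma\ge1$ or $u\le c_+$. Otherwise $d<B$, and $R$ is bounded by \eqref{lower}. Write $c_+=B\sin\theta$, $\gamma=\sin\psi$ and $u=B\sin\alpha$ with angles in $[0,\pi/2]$. By \eqref{lower} and the Cauchy--Schwarz inequality,
\begin{align*}
B\cos\alpha=d&\ge\sqrt{(R-B\sin\theta)^2+B^2\cos^2\theta}-R\sin\psi\\
&\ge(R-B\sin\theta)\sin\psi+B\cos\theta\cos\psi-R\sin\psi=B\cos(\theta+\psi).
\end{align*}
Hence $0<\alpha-\theta\le\psi$, and Lemma \ref{lem:trig} gives \eqref{key}.
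\end{proof}

For $c=0$ and $a=1$ the bound \eqref{key} is attained. The extremal points consist of one large entry, which inflates the $\ell_2$ norm, and many small entries, which fit the data.

\begin{lemma}\label{lem:comp}
Let $\xt$ be flat. W.h.p., for every $D\ge0$ there is $x'\ne0$ with
\[
d(x')\le D\qquad\text{and}\qquad \omega(x')/\sqrt M\le\sqrt{(1-D^2/B^2)_+}+o(1).
\]
\end{lemma}

\begin{proof}
Fix $j\notin J$. W.h.p.\ the vector $y:=b_0-tA_j$ satisfies $\|y\|^2=(1+o(1))(B^2+t^2)$ for all $t>0$. Take $w$ from Lemma \ref{lem:quot} with $Aw=(1-D/\|y\|)_+\,y$, and put $x':=te_j+w$. Then $d(x')\le\|Ax'-b_0\|\le D$. For fixed $t$, in the limit,
\[
\omega(x')/\sqrt M\le\bigl(\sqrt{B^2+t^2}-D\bigr)_+/t.
\]
If $D=B\cos\alpha$ with $0<\alpha<\pi/2$, the choice $t=B\tan\alpha$ makes the right side equal to $\sin\alpha$. For $D=0$ let $t\to\infty$, and for $D\ge B$ let $t\to0$.
\end{proof}

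We can now state the main theorem. Define
\[
\beta_p:=(1+\sigma^2)^{\max\{1,\,2/p\}}.
\]

\begin{theorem}\label{thm:global}
Consider model \eqref{model} under Assumption \ref{ass} and \eqref{gauss}, with $p\ge1$ and $\beta<\infty$.
\begin{enumerate}
\item Let $\beta>\beta_p$, fix $\Lambda\in(\sqrt{\beta_p/\beta},1)$, and set $\lambda=\Lambda/(\max\{p,2\}\,k^{p/2})$. W.h.p.\ global minimizers exist, and each of them satisfies $c(x)\ge1-\Lambda-o(1)$. If $\xt$ is flat, each of them satisfies $\|x-\xt\|=o(1)$.
\item Let $\beta<\beta_p$, let $\xt$ be flat, and let $0\le\epsilon_n\to0$. W.h.p., simultaneously for all $\lambda>0$, every $x$ with $F(x)\le(1+\epsilon_n)\inf F$ satisfies $|c(x)|=o(1)$.
\item Let $\beta<\beta_2$ and let $\xt$ be flat. W.h.p., simultaneously for all $D\ge0$, every minimizer of $\omega$ on $\{x\ne0:d(x)\le D\}$ satisfies $|c(x)|=o(1)$. So does every global minimizer of $\Phi(\omega(x))+q(Ax-b)$, for every strictly increasing $\Phi$.
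\end{enumerate}
\end{theorem}

\begin{proof}
Put $\bar p:=\min\{p,2\}$ and $a:=2/\bar p\in[1,2]$, so that $\beta_p=B^{2a}$.

(i) Let $\eta:=B^a/\sqrt\beta<\Lambda$, and take points with $F(x)\le F(\xt)$. For $p\ge2$ we have $\frac2p(\rho^p-1)\ge\rho^2-1$. Hence, for every $p\ge1$,
\begin{equation}\label{level}
\Lambda(\rho^{\bar p}-1)+d^2\le\sigma^2+o(1).
\end{equation}
In the limit, convexity gives $u^2\ge1-\Lambda+\Lambda\rho^{\bar p}\ge(1-\Lambda+\Lambda\rho)^{\bar p}$. Together with \eqref{key} this yields
\begin{equation}\label{sandwich}
1-\Lambda+\Lambda\rho\le u^a\le c_++B^a\gamma.
\end{equation}
Since $B^a\gamma\le\eta\rho\le\Lambda\rho$, we obtain $c\ge1-\Lambda$.

From $u\le B$ we get $\Lambda\rho\le B^a$, and so $\gamma\le\eta/\Lambda<1$. Then $R$ is bounded by \eqref{lower}. It is also bounded away from zero, because $R\to0$ would force $d\ge B$ and $u=0$. So, for large $n$, the level set $\{F\le F(\xt)\}$ lies in a compact subset of $\R^n\setminus\{0\}$, and $F$ attains its minimum.

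If $\xt$ is flat, then \eqref{flat} gives $0\le B^a\gamma\le\eta(\rho-c)$. Now \eqref{sandwich} implies
\[
(1-\Lambda)(1-c)+(\Lambda-\eta)(\rho-c)\le0.
\]
Thus $c=\rho=1$ and $\gamma=0$. By \eqref{level} and \eqref{lower}, in the limit $\|x-\xt\|^2+\sigma^2\le d^2\le\sigma^2$.

(ii) With $\bar\lambda:=2\lambda M^{p/2}/B^2$ we have $2F(x)/B^2=\bar\lambda\nu^p+d^2/B^2$. Lemma \ref{lem:comp} with $D=0$ and with $D=B$ gives
\begin{equation}\label{two}
2\inf F/B^2\le\min\{(1+o(1))\bar\lambda,\ 1+o(1)\bar\lambda\}.
\end{equation}
We claim that every sequence of near-minimizers satisfies, in the limit,
\begin{equation}\label{claim}
\nu\le(u/B)^a.
\end{equation}
This is trivial if $\nu=0$, so assume $\nu>0$.

Suppose first that $p\le2$. If $\bar\lambda\le1$, the first bound in \eqref{two}, divided by $\bar\lambda$, gives $\nu^p+d^2/B^2\le1+o(1)$. If $\bar\lambda>1$, the second bound gives $\bar\lambda(\nu^p-o(1))+d^2/B^2\le1+o(1)$, and the same inequality follows. Hence $\nu^p\le u^2/B^2$, which is \eqref{claim}.

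Suppose next that $p>2$. Compare $x$ with the point of Lemma \ref{lem:comp} for $D=d(x)$. By \eqref{two}, $\bar\lambda\nu^p\le\bar\lambda(u/B+o(1))^p+2\epsilon_n\bar\lambda$. This is again \eqref{claim}.

Combining \eqref{flat}, \eqref{claim} and \eqref{key}, we find
\[
\gamma+\frac{|c|}{\sqrt\beta}\le\nu\le\gamma+\frac{|c|}{B^a}.
\]
Here $\gamma\le1$ and $\sqrt\beta<B^a$, so $c=0$.

(iii) A minimizer of either kind minimizes $\omega$ on $\{x'\neq0:d(x')\le d(x)\}$. By Lemma \ref{lem:comp} it satisfies \eqref{claim} with $a=1$. The last step of (ii), with $a=1$, gives $c=0$.
\end{proof}

A loose box constraint does not change the result. Theorem \ref{thm:global} remains true when $x$ is restricted to a closed set containing $\xt$ and a cube $[-L,L]^n$ with $L\sqrt k\to\infty$. Only Lemma \ref{lem:comp} needs a change. In its proof, replace $e_j$ by a unit vector with $i$ equal entries outside $J$, where $L^{-2}\ll i\ll k$. The point $x'$ then lies in the cube by the $\ell_\infty$ bound of Lemma \ref{lem:quot}.

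The value $\beta_2=1+\sigma^2$ has the same form as the known thresholds for the Lasso and for correlation thresholding \cite{Wai,FRG}, and we do not claim an improvement on those methods. The standard channel capacity bound rules out consistent recovery of all flat signals by any method when $\beta<1/\log(1+\sigma^{-2})$; see \cite{RXZ}. That value exceeds $\sigma^2$. Hence the ratio of $\beta_2$ to the information limit tends to one as $\sigma\to\infty$, while that of $\beta_p$ tends to infinity for every $p\in[1,2)$.

\section{Local minimizers of model \eqref{model}}\label{sec:local}
The gap in Theorem \ref{thm:global} is small when $\sigma$ is small. In this section we exhibit a gap that is polynomial in $k$ for every fixed $\sigma>0$. We take $r=0$, $1\le p\le2$ and $\beta=\infty$.

\subsection{Optimality conditions}
For $x\ne0$ define
\begin{equation}\label{taumu}
\tau:=\frac{p\lambda\,\omega(x)^{p-1}}{R},\qquad \mu:=\frac{p\lambda\,\omega(x)^p}{R^2}.
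\end{equation}
We call $x$ a \emph{critical point} if the residual $y=b-Ax$ satisfies
\begin{equation}\label{kkt}
A^Ty=\tau\zeta-\mu x\qquad\text{for some }\zeta\in\partial\|\cdot\|_1(x).
\end{equation}
This says that all directional derivatives of $F$ at $x$ are nonnegative, so it holds at every local minimizer. For $p=2$ it is the notion used in \cite{ZCLZ}. Taking inner products with $x$ and with $\xt$ gives
\begin{equation}\label{tests}
\langle y,Ax\rangle=0,\qquad \langle y,A\xt\rangle\le\tau\sqrt k-\mu\langle x,\xt\rangle.
\end{equation}

\begin{lemma}\label{lem:second}
If $x$ is a local minimizer with $\|x\|_0\ge2$, then $\mu\le\|Ah\|^2$ for some unit vector $h$ with $\|h\|_0\le2$. In particular, w.h.p.\ all such points satisfy $\mu\le1+o(1)$.
\end{lemma}

\begin{proof}
For a unit vector $h$ supported in the support of $x$, the function $s(t):=\omega(x+th)^2$ is smooth near $0$, with
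\begin{equation}\label{hess}
s''(0)=\frac2{R^2}\Bigl\langle\operatorname{sign}x-\frac{2\|x\|_1}{R^2}x,\ h\Bigr\rangle^2-\frac{2s(0)}{R^2}.
\end{equation}
Choose $h$ on two coordinates so that the inner product vanishes. Since $p\le2$, we have $(s^{p/2})''\le\frac p2s^{p/2-1}s''$. The second derivative of $F$ along $h$ is therefore at most $\|Ah\|^2-\mu$, and it must be nonnegative. The last claim follows from Lemma \ref{lem:lip} with $f=\|\cdot\|$.
\end{proof}

\begin{lemma}\label{lem:cons}
Suppose that $\lambda k\to0$ and $\lambda M^{p/2}\to\infty$, and fix $K>0$. W.h.p., every critical point with $R\le K$ and $\mu\le K$ satisfies $\|x-\xt\|=o(1)$.
\end{lemma}

\begin{proof}
From $p\lambda\omega(x)^p=\mu R^2\le K^3$ we get $\|x\|_1=o(\sqrt M)$. Also $\|\xt\|_1=o(\sqrt M)$. By Lemma \ref{lem:lip} and polarization, the matrix $[A,\,z/\sigma]$ preserves up to $o(1)$ the inner products of bounded vectors of $\ell_1$ norm $o(\sqrt M)$. Using $\langle y,Ax\rangle=0$, we deduce
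\begin{gather*}
\langle x,\xt\rangle=\langle Ax,b\rangle+o(1)=\|Ax\|^2+o(1),\\
\|x-\xt\|^2=\langle y,A(\xt-x)\rangle+o(1)=\langle y,A\xt\rangle+o(1).
\end{gather*}
Thus \eqref{tests} gives $\|x-\xt\|^2\le\tau\sqrt k+o(1)$. Finally, $\omega\ge1$ implies $\tau^2=p\lambda\omega(x)^{p-2}\mu\le2K\lambda=o(1/k)$.
\end{proof}

\subsection{The admissible range of the regularization parameter}
A small $\lambda$ lets the model fit the noise, while a large $\lambda$ traps it at very sparse points. The next theorem locates both effects.

\begin{theorem}\label{thm:local}
Consider model \eqref{model} under Assumption \ref{ass} and \eqref{gauss}, with $r=0$, $1\le p\le2$, $\beta=\infty$ and a deterministic $\lambda$.
\begin{enumerate}
\item Suppose that $\lambda k\to0$ and $\lambda M^{p/2}\to\infty$, and fix $K>0$. W.h.p.\ global minimizers exist and lie within $o(1)$ of $\xt$. So does every local minimizer with $\|x\|_0\ge2$ and $\|x\|\le K$.
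\item Suppose that $\lambda M^{p/2}\to0$, and fix $0<\epsilon<\min\{1,B-1\}$. W.h.p.\ no critical point lies within $\epsilon$ of $\xt$.
\item Suppose that $\lambda k\to\infty$ and $m\ge k\log n$. If $\xt$ is flat, then w.h.p.\ every one-column fit $\langle A_j,b\rangle e_j/\|A_j\|^2$ is a strict local minimizer. If in addition $\lambda\to0$, there is a $k$-sparse signal for which w.h.p.\ some local minimizer has $\|x\|_0=2$, $\|x\|=o(1)$ and $c(x)=o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We have $F(\xt)\le\sigma^2/2+o(1)$. On $\{F\le F(\xt)\}$ this gives $\nu=o(1)$ and $d\le\sigma+o(1)$. By \eqref{lower} this set lies within $o(1)$ of $\xt$, so it is compact. The claim on local minimizers follows from Lemmas \ref{lem:second} and \ref{lem:cons}.

(ii) Suppose that $x$ is a critical point with $\|x-\xt\|\le\epsilon$. Then $R\ge1-\epsilon$ and $c\ge\sqrt{1-\epsilon^2}$. Put $T:=\tau\sqrt M$, so that $\mu R=T\nu$. Write $y=Aw$ as in Lemma \ref{lem:quot}. By \eqref{kkt}, $\|y\|^2\le\tau\|w\|_1+\mu R\|w\|$, and hence
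\begin{equation}\label{ybound}
\|y\|\le T\bigl(1+o(1)(1+\nu)\bigr).
\end{equation}
By \eqref{tests} and $k=o(M)$,
\[
\langle y,z-\sigma^2A\xt\rangle=\|y\|^2-B^2\langle y,A\xt\rangle\ge B^2T(c\nu-o(1)).
\]
W.h.p.\ $\|z-\sigma^2A\xt\|=\sigma B+o(1)$. With \eqref{ybound} it follows that $\nu$ is bounded and that $c\nu\le\sigma/B$ in the limit.

Now $T=p\lambda M^{p/2}\nu^{p-1}/R\to0$, so $d=\|y\|\to0$. Then \eqref{lower} gives $R\nu\ge\sigma$, and therefore $R/c\ge B$. On the other hand, $R^2\le2Rc-(1-\epsilon^2)$ and $Rc\le1+\epsilon$ imply
\[
R/c\le2-(1-\epsilon^2)/(Rc)\le1+\epsilon<B.
\]
This is a contradiction.

(iii) We use the following sufficient condition. Suppose that $x$ locally minimizes $F$ among vectors with the same support $I$, and that $|\langle A_j,y\rangle|<\tau$ for all $j\notin I$. Then for some $\delta>0$ we have $F(x')\ge F(x'_I)+\delta\|x'_{I^c}\|_1$ near $x$. So $x$ is a local minimizer, and it is strict if it is strict on its support.

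By Bernstein's inequality \cite{BLM} and a union bound, w.h.p.\ all entries of $A^TA-I_n$ and of $A^Tb-\xt$ are $O(\sqrt{\log n/m})=O(k^{-1/2})$. Hence, whenever $\|x\|_1=O(1)$,
\begin{equation}\label{entry}
\|A^Ty-(\xt-x)\|_\infty=O(k^{-1/2}).
\end{equation}
Let $\xt$ be flat and let $x$ be a one-column fit. Then $R$ and $\|A^Ty\|_\infty$ are $O(k^{-1/2})$, whereas $\tau\ge\lambda/R\gg k^{-1/2}$. This proves the first claim.

For the second claim, let $\xt_1=\xt_2=3\sqrt\lambda$, and let the next $k-2$ entries equal $\sqrt{(1-18\lambda)/(k-2)}$. Put $x=\sqrt\lambda\,(v_1,v_2,0,\dots,0)$ and $v^*=(3,3)$. Up to an additive constant, $F(x)/\lambda$ converges uniformly near $v^*$ to
\[
\omega(v)^p+\tfrac12\|v-v^*\|^2.
\]
The gradient of $\omega$ vanishes at $v^*$. By \eqref{hess}, the Hessian of $\omega^p$ there is at least $-\frac29I_2$. So $v^*$ is a strict local minimizer of the limit function. For large $n$, the restricted problem therefore has a local minimizer with $\|v-v^*\|\le1/2$. There $R\le5\sqrt\lambda$ and $\tau\ge\sqrt\lambda/5\gg k^{-1/2}$, so \eqref{entry} verifies the sufficient condition. Finally, $|c(x)|\le\sqrt{18\lambda}\to0$.
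\end{proof}

\begin{definition}
A deterministic sequence of parameters $\lambda$ is \emph{benign} if the following holds w.h.p.\ for every sequence of signals in $\mathcal K_k$. Some local minimizer lies within $o(1)$ of $\xt$, and so does every local minimizer with $\|x\|_0\ge2$ and $\|x\|\le2$.
\end{definition}

\begin{corollary}\label{cor:benign}
In the setting of Theorem \ref{thm:local}, a benign sequence exists if $M/k^{2/p}\to\infty$. None exists if $M/k^{2/p}\to0$ and $m\ge k\log n$.
\end{corollary}

\begin{proof}
In the first case, apply Theorem \ref{thm:local}(i) with $\lambda=(kM^{p/2})^{-1/2}$. In the second case, along a subsequence either $\lambda M^{p/2}\to0$ or $\lambda k\to\infty$. Items (ii) and (iii) cover these possibilities, unless $\lambda$ stays bounded away from zero. In that event take $\xt$ flat. Points converging to $\xt$ have $\|x\|_0\ge2$ and $\mu\to\infty$, so they are not local minimizers by Lemma \ref{lem:second}.
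\end{proof}

For example, if $n=k^3$ and $m=\lceil k^{3/2}\rceil$, the squared model admits a benign parameter and the unsquared model does not. The corollary does not exclude that the unsquared model succeeds from a good warm start.

\section{Recovery by the proximal algorithm}\label{sec:alg}
We now take $p=2$ and allow outliers again. Steps 1 and 2 below are \cite[Algorithm 2]{ZCLZ} on $\R^n$, written in our notation. Only the initial point is our choice. For $v\in\R^m$, let $\operatorname{trim}(v)$ be $v$ with $r$ entries of largest magnitude set to zero.

\medskip
\noindent\textbf{Algorithm 1.} Fix $0<\underline\alpha<\overline\alpha$, $\delta>0$ and $\vartheta\in(0,1)$.
\begin{description}
\item[Step 0.] Let $y^0=\operatorname{trim}(b)$ and let $j$ maximize $|\langle A_j,y^0\rangle|/\|A_j\|$. Set $x^0=\langle A_j,y^0\rangle e_j/\|A_j\|^2$ and $t=0$.
\item[Step 1.] Let $y=\operatorname{trim}(b-Ax^t)$, compute $\tau,\mu$ at $x^t$ from \eqref{taumu}, and pick $\alpha\in[\underline\alpha,\overline\alpha]$.
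\item[Step 2.] Let $x^+=\operatorname{prox}_{\alpha\tau\|\cdot\|_1}(x^t+\alpha(A^Ty+\mu x^t))$. If $x^+\neq0$ and
\[
\lambda\omega(x^+)^2+\tfrac12\|y-A(x^+-x^t)\|^2+\tfrac\delta2\|x^+-x^t\|^2\le F(x^t),
\]
set $x^{t+1}=x^+$, increase $t$ and go to Step 1. Otherwise replace $\alpha$ by $\vartheta\alpha$ and repeat Step 2.
\end{description}

We quote the following from \cite[Proposition 4.2, Theorem 5.1 and Lemma 5.1]{ZCLZ}. \emph{If the set $\{x\ne0:F(x)\le F(x^0)\}$ is compact, then the iterates stay in it and converge to a critical point $x$.} For the trimmed loss, criticality means that \eqref{kkt} holds with $y$ a convex combination of vectors $(b-Ax)_I$, where $|I|=m-r$ and $\|(b-Ax)_I\|=d(x)$. The relations \eqref{tests} remain valid.

\begin{theorem}\label{thm:alg}
Let $p=2$, and suppose that Assumption \ref{ass} and \eqref{gauss} hold. In each of the following cases, w.h.p.\ Algorithm 1 converges to a critical point $x$ with the stated property.
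\begin{enumerate}
\item If $\beta_2<\beta<\infty$ and $2\lambda k=\Lambda+o(1)$ with $\beta_2/\beta<\Lambda<1$, then $c(x)\ge c_0$. Here $c_0>0$ depends only on $\beta$, $\sigma$ and $\Lambda$.
\item If $r=0$, $\lambda k\to0$ and $\lambda M\to\infty$, then $\|x-\xt\|=o(1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Lemma \ref{lem:lip}, w.h.p.\ $\|Ax\|\le R(1+\nu+o(1))$ for all $x$, and $\|A_j\|=1+o(1)$ for all $j$. As in the proof of Lemma \ref{lem:lower}, w.h.p.\ any $2r$ entries of $A\xt$ have norm $o(1)$.

Suppose that $\|Ax\|$ and $d(x)$ are bounded. Then each vector $(b-Ax)_I$ above differs from $b_0-Ax$ by a bounded $2r$-sparse vector. Hence every convex combination $y$ of these vectors satisfies
\begin{equation}\label{corr}
\langle y,A\xt\rangle=\langle b_0-Ax,A\xt\rangle+o(1)\ge1-\|Ax\|-o(1).
\end{equation}
For $x=0$ this gives $\sqrt k\,\|A^Ty^0\|_\infty\ge1-o(1)$. Therefore, in both cases and for large $n$,
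\begin{equation}\label{start}
2F(x^0)\le2\lambda+\|Ax^0-y^0\|^2\le2\lambda+d(0)^2-\frac{1-o(1)}k\le d(0)^2.
\end{equation}

We next check compactness of the level set. It is closed, because $\liminf_{x\to0}2F(x)\ge2\lambda+d(0)^2$. On it, $2\lambda M\nu^2+d^2\le B^2+o(1)$. In case (i) this gives $\nu^2\le\beta_2/(\Lambda\beta)+o(1)$, and in case (ii) it gives $\nu=o(1)$. In both cases $\nu$ stays below a constant less than one, so $R$ is bounded by \eqref{lower}. Thus the algorithm converges to a critical point $x$ in the level set.

For each set $I$ in the criticality condition,
\[
d(0)^2\le\|b_I\|^2\le\|Ax\|^2+2\langle Ax,(b-Ax)_I\rangle+d(x)^2.
\]
Average over $I$, and use $\langle y,Ax\rangle=0$ and \eqref{start}. This gives $2\lambda\omega(x)^2\le d(0)^2-d(x)^2\le\|Ax\|^2$, that is,
\begin{equation}\label{mubound}
\mu\le\|Ax\|^2/R^2\le(1+\nu)^2+o(1).
\end{equation}
Item (ii) now follows from Lemma \ref{lem:cons}.

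For (i) we pass to the limit. Let $C$ denote constants depending only on $\beta,\sigma,\Lambda$. By \eqref{start} and by \eqref{key} with $a=1$,
\[
\sqrt{\Lambda\beta}\,\nu\le u\le c_++B\nu.
\]
Since $\Lambda\beta>B^2$, we get $\nu\le Cc_+$. From \eqref{lower} and $d\le B$ we get $R^2(1-\nu^2)\le2R(c+B\nu)$, so $R\le Cc_+$. Since $\tau^2k=\Lambda\mu$, the bounds \eqref{corr}, \eqref{tests} and \eqref{mubound} give
\[
1-R(1+\nu)\le\sqrt\Lambda\,(1+\nu)+R(1+\nu)^2.
\]
Hence $1-\sqrt\Lambda\le Cc_+$, which proves (i).
\end{proof}

The proof allows $\lambda$ to depend on the data. For fixed $\epsilon>0$, the choice
\[
\lambda=(1+\epsilon)\,\|\operatorname{trim}(b)\|^2\,\frac{\log(n/m)}m
\]
corresponds to $\Lambda=(1+\epsilon)\beta_2/\beta$. It involves neither $k$ nor $\sigma$, and item (i) applies for every finite $\beta>(1+\epsilon)\beta_2$.

Item (ii) has no counterpart for $p<2$ when $k\log n\ll m$ and $M\ll k^{2/p}$. There, for flat signals and any deterministic $\lambda$, Theorem \ref{thm:local} shows that along a subsequence either no critical point is consistent or $x^0$ is already a strict local minimizer.

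\section{CS problems with Cauchy noise}\label{sec:cauchy}
One might hope to repair the unsquared model by changing the loss. Under Cauchy noise we show that no separable loss does so. Let $b=A\xt+z$, where the variables $Z_i:=\sqrt m\,z_i$ are i.i.d.\ with density $\sigma/(\pi(\sigma^2+t^2))$. By a separable loss we mean
\[
q_\ell(y):=\frac1m\sum_{i=1}^m\ell(\sqrt m\,y_i),\qquad \ell:\R\to[0,\infty),\quad \ell(0)=0,
\]
with no further condition on $\ell$. This class is closed under reflection, so we may write the loss as $q_\ell(b-Ax)$. The Lorentzian loss corresponds to $\ell(t)=\log(1+t^2/\sigma^2)$. We keep the notation $J$, $\rho$ and $\nu$ of Section \ref{sec:global}.

The following lemma shows that the ratio of any accurate estimate can be halved while the loss grows by a factor of only $1+O(\sigma^{-2})$.

\begin{lemma}\label{lem:swap}
Let $\xt$ be flat, $\beta<\infty$ and $\sigma\ge11$. W.h.p.\ the following holds. For every $\ell$ and every $x$ with $\|x-\xt\|\le1/2$ and $\nu\le2$, there is $x'\ne0$ with
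\[
\omega(x')\le\tfrac12\,\omega(x),\qquad q_\ell(b-Ax')\le(1+116\sigma^{-2})\,q_\ell(b-Ax).
\]
\end{lemma}

\begin{proof}
Put $\epsilon:=1/(10\sqrt\beta)$ and $\eta:=e^{80/\sigma^2}-1$. Since $80/\sigma^2<\log2$, we have $\eta<1$ and $\eta\le116\sigma^{-2}$. For $x$ as in the statement, $c\ge\sqrt3/2$, so in the limit
\begin{equation}\label{nulow}
\nu^2\ge3/(4\beta).
\end{equation}

\emph{Thinning.} Fix $L\ge\sigma$ so large that $6(4\sigma/(\sigma+L))^{1/4}\le\epsilon$. Using auxiliary randomness, retain each index $i$ independently with probability $1/(1+Z_i^2/L^2)$, and let $\chi_i$ indicate retention. An index is discarded with probability $\sigma/(\sigma+L)$.

The retained noise has sub-probability density $\phi_0(t)\propto(\sigma^2+t^2)^{-1}(L^2+t^2)^{-1}$, which has a finite second moment. Each of the two factors $\psi$ satisfies $|\psi'|\le\psi/\sigma$ and $\psi''\le2\psi/\sigma^2$, so $\phi_0''\le6\sigma^{-2}\phi_0$. Let $\phi_s$ be the convolution of $\phi_0$ with $N(0,s)$. The heat equation gives $\partial_s\phi_s\le3\sigma^{-2}\phi_s$, and hence
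\begin{equation}\label{heat}
\phi_{26}\le e^{78/\sigma^2}\phi_s\qquad(0\le s\le26).
\end{equation}
Fix $L'$ with $\int_{|t|>L'}t^2\phi_{26}(t)\,dt\le\epsilon^2$. Partition $[-L',L']$ into finitely many intervals of positive length at most $\epsilon$.

\emph{Structure of the residual.} Let $N$ be a standard normal variable independent of $(Z_1,\chi_1)$. Let $\mathcal T$ be the set of $v\in\R^m$ with two properties. First, $m\|v\|_4^4\le4$. Second, the empirical law of the triples $(Z_i,\chi_i,\sqrt m\,v_i)$ is within Prokhorov distance $\delta_m$ of the law of $(Z_1,\chi_1,N)$.

If $\delta_m\to0$ slowly enough, an independent $g\sim N(0,I_m/m)$ lies in $\mathcal T$ w.h.p. Since $\mathcal T$ is contained in the ball of radius $\sqrt2$, the conditional mean of $\dist(g,\mathcal T)$ given $(Z,\chi)$ tends to zero in probability. Apply Lemma \ref{lem:lip} conditionally, with $f=\dist(\cdot,\mathcal T)$. W.h.p., for every $x$ as in the statement and with $D:=\|x-\xt\|$,
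\[
y:=b-Ax=s+\xi,\qquad s=z+Dv,\qquad v\in\mathcal T,\qquad\|\xi\|\le\tfrac32\nu+o(1).
\]
Fix $j\notin J$ and put $s':=b-5A_j=z+\sqrt{26}\,v'$. The vector $v'$ is distributed as $g$ and is independent of $(Z,\chi)$, so w.h.p.\ $v'\in\mathcal T$. Let $E$ be the set of retained indices with $\sqrt m|s_i'|>L'$. By the law of large numbers, w.h.p.\ $\|s'_E\|\le\epsilon+o(1)$.

\emph{Rearrangement.} For an interval $Q$ of the partition, let $I_Q$ be the set of retained indices with $\sqrt m\,s_i\in Q$. Define $I'_Q$ in the same way from $s'$. In the limit, $|I_Q|/m=\int_Q\phi_{D^2}>0$ and $|I'_Q|/m=\int_Q\phi_{26}$. By \eqref{heat}, eventually $|I'_Q|\le(1+\eta)|I_Q|$ for every $Q$.

Choose a map $\iota:I'_Q\to I_Q$ that uses each index at most once, except that the $(|I'_Q|-|I_Q|)_+$ indices with the smallest values of $\ell(\sqrt m\,y_i)$ are used twice. On discarded indices let $\iota$ be the identity. Set $y'_i:=y_{\iota(i)}$ for $i\notin E$, and $y'_i:=0$ for $i\in E$. By construction,
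\[
q_\ell(y')\le(1+\eta)\,q_\ell(y).
\]

We bound $\|y'-s'\|$ by four terms. The entries $\xi_{\iota(i)}$ contribute at most $\sqrt2\|\xi\|$. The differences $s_{\iota(i)}-s'_i$ on the sets $I'_Q$ contribute at most $\epsilon$. On the discarded indices $s-s'=Dv-\sqrt{26}v'$, and this part has norm at most $\epsilon+o(1)$ by the fourth moment bound and the choice of $L$. The set $E$ contributes at most $\epsilon+o(1)$. Hence
\[
\|y'-s'\|\le\tfrac3{\sqrt2}\,\nu+3\epsilon+o(1).
\]

Take $w$ from Lemma \ref{lem:quot} with $Aw=s'-y'$, and put $x':=5e_j+w$. Then $b-Ax'=y'$. By \eqref{nulow}, in the limit,
\[
\omega(x')/\sqrt M\le\tfrac15\bigl(\tfrac3{\sqrt2}\nu+3\epsilon\bigr)<\nu/2.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:cauchy}
Consider model \eqref{model} under Assumption \ref{ass}, with Cauchy noise of scale $\sigma\ge11$, $1\le p\le2$ and $\beta<\infty$.
\begin{enumerate}
\item Let $\xt$ be flat and $\beta\le\frac34(\sigma/16)^{4/p}$. W.h.p., simultaneously for all $\lambda>0$ and all separable losses, no global minimizer lies within $1/2$ of $\xt$.
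\item For every $\epsilon\in(0,1)$ there is $C_\epsilon$, depending only on $\epsilon$, with the following property. Suppose that $\beta\ge C_\epsilon\sigma^{4/p}$ and that the loss is Lorentzian. Then for a suitable $\lambda=\lambda(k,\beta,\sigma,p)$, w.h.p.\ global minimizers exist and all lie within $\epsilon$ of $\xt$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Take $w$ from Lemma \ref{lem:quot} with $Aw=b-tA_1$. The point $te_1+w$ has zero loss. Letting $t\to\infty$ shows that $\inf F\le(1+o(1))\lambda M^{p/2}$. So every global minimizer $x$ satisfies
\[
\nu\le1+o(1),\qquad q_\ell(b-Ax)\le(1+o(1))\lambda M^{p/2}.
\]
Suppose that $\|x-\xt\|\le1/2$. Comparing $x$ with the point of Lemma \ref{lem:swap} gives
\[
(1-2^{-p})\,\lambda M^{p/2}\nu^p\le116\sigma^{-2}(1+o(1))\,\lambda M^{p/2}.
\]
In the limit $\nu^p\le232\sigma^{-2}$. But \eqref{nulow} and the assumption on $\beta$ give $\nu^p\ge256\sigma^{-2}$, a contradiction.

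(ii) Write $\beta=\kappa^2\sigma^{4/p}$, where $\kappa$ is large. Put $\Lambda:=\kappa^{-2/3}$ and $\lambda:=\Lambda/(\sigma^2k^{p/2})$. The loss $q=q_\ell$ is $\sigma^{-1}$-Lipschitz. The Poisson formula for the function $\log|\cdot+\mathrm i\sigma|^2$, which is harmonic in the upper half-plane, gives
\begin{equation}\label{poisson}
\E\,\ell(Z_1+t)=\log(4+t^2/\sigma^2).
\end{equation}
Let $F(x)\le F(\xt)$, $h:=x-\xt$ and $D:=\|h\|$. W.h.p.
\begin{equation}\label{clevel}
\Lambda\rho^p/\sigma^2+q(z-Ah)\le\Lambda/\sigma^2+\log4+o(1)\le2.
\end{equation}
Hence $\rho\le(2\sigma^2/\Lambda)^{1/p}$ and $\rho/\sqrt\beta\le2\kappa^{-1/3}$. We also have $\|h\|_1\le\sqrt k\,(\rho(1+D)+1)$.

We first bound $D$ crudely. If $D\ge1$ and $\kappa$ is large, then $\|h\|_1\le\sqrt M D/10$. Apply Lemma \ref{lem:lip} to $f(v)=\frac1m\sum_i\min\{\sqrt m|v_i|,1\}$, for which $\E f(g)>0.63$. It gives $f(Ah/D)\ge1/2$. So at least a third of the entries of $\sqrt mAh$ have magnitude at least $D/4$. W.h.p.\ at most a sixth of the $|Z_i|$ exceed $4\sigma$. Therefore
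\[
2\ge q(z-Ah)\ge\tfrac16\log\bigl(1+(D/(4\sigma)-4)_+^2\bigr),
\]
and $D\le K_0\sigma$ for an absolute constant $K_0$.

Next, condition on $z$ and apply Lemma \ref{lem:lip} to the functions $v\mapsto q(z-D'v)$, for $D'$ in a finite grid of $[0,K_0\sigma]$. Round $D$ down to the grid, use $\|Ah\|\le(1+o(1))D+\|h\|_1/\sqrt M$ for the rounding error, and let the mesh tend to zero slowly. By \eqref{poisson} and the law of large numbers, w.h.p.
\[
q(z-Ah)\ge\log4+\E\log\Bigl(1+\frac{D^2N^2}{4\sigma^2}\Bigr)-\frac{\|h\|_1}{\sigma\sqrt M}-o(1),
\]
where $N$ is standard normal. The expectation is concave in $D^2$. On $[0,K_0\sigma]$ it is thus at least $c_1D^2/\sigma^2$, with $c_1>0$ absolute. Now \eqref{clevel} yields
\[
\Lambda\rho^p+c_1D^2\le\Lambda+\frac\sigma{\sqrt\beta}\bigl(\rho(1+D)+1\bigr)+o(1).
\]
Here $\sigma/\sqrt\beta=\sigma^{1-2/p}/\kappa\le\Lambda$. Moreover $\rho^{1-p/2}\le(2/\Lambda)^{1/2}\sigma^{2/p-1}$, so
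\[
\frac{\sigma\rho}{\sqrt\beta}(1+D)\le\sqrt2\,\kappa^{-1/3}(\Lambda\rho^p)^{1/2}(1+D)\le\Lambda\rho^p+\Lambda(1+D^2).
\]
We conclude that $c_1D^2\le\kappa^{-2/3}(3+D^2)+o(1)$. Thus $D\le\epsilon$ once $\kappa$ exceeds a constant depending only on $\epsilon$. The level set is then a compact subset of $\R^n\setminus\{0\}$, so minimizers exist. This completes the proof.
\end{proof}

\end{document}
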